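# APPROXIMATE SUBDIFFERENTIALS OF HIGHER INDEX AND APPLICATIONS: EXACT CRITERIA FOR CONTINUOUS AND UNIQUE SOLVABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We associate with a locally Lipschitz function a chain of subdifferentials $\partial_a=\partial_0\subset\partial_1\subset\cdots\subset\partial_c$ lying between the approximate subdifferential and Clarke's generalized gradient. The $k$th is built from critical points of index at most $k$ in place of local minima, and each obeys the sum and chain rules.

Let $F:R^n\to R^m$ be Lipschitz near $z$, and let $d=n-m\ge0$. We prove that $F(x)=y$ can be solved locally, with a linear error estimate and continuously in the starting point and in $y$, if and only if $0\notin\partial_{d+1}(y^*\circ F)(z)$ for all $y^*\ne0$. We also find the best constant. For $d=0$ this is a necessary and sufficient inverse function theorem. For semialgebraic Lipschitz maps, the index $d+1$ can be lowered to $d$ precisely when $d\ne0,1,3,7$.

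**Introduction.** Let $F$ be a Lipschitz map from a neighborhood of $z\in R^n$ into $R^m$, and let $d=n-m\ge0$. Ioffe [12, §6] showed that the condition

$$0\notin\partial_a(y^*\circ F)(z)\quad\text{for all }y^*\ne0\tag{0.1}$$

makes the equation $F(x)=y$ locally solvable with a linear estimate. The condition is also necessary for this [20].

For smooth maps, surjectivity of the derivative gives more. Solutions can be chosen continuously [3], and they are unique if $d=0$. Let us call a continuous map $s(x,y)$, defined near $(z,F(z))$, a *solution operator at $z$ with constant $\kappa$* if

$$F(s(x,y))=y,\qquad\|s(x,y)-x\|\le\kappa\|y-F(x)\|.\tag{0.2}$$

Condition (0.1) provides neither a solution operator nor uniqueness, as the map $x\mapsto x^2/|x|$ of the complex plane shows.

The usual remedies are convexification (Clarke [6]), smooth approximation of the whole map (Warga [25]) and structural assumptions (see e.g. [8, 10]). Kummer [17] characterized Lipschitz invertibility by limits of difference quotients, but his test concerns injectivity and does not apply when $d>0$. We know of no earlier subdifferential condition that is necessary and sufficient, for general Lipschitz maps, for either property.

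This paper determines what has to be added to the approximate subdifferential to obtain one. The answer is critical points of index up to $d+1$, however large $n$ and $m$ may be. The sections are as follows.

§1. The definition.

§2. Geometric characterizations. (The definition is pointwise and involves no rates. We show that it governs linear estimates for $k$-parameter families of points.)

§3. Comparison with other generalized derivatives. (The set $\partial_kf(z)$ lies in every derivate container. Each of its elements is a convex combination of $k+1$ approximate subgradients.)

§4. Subdifferentials of sums and compositions.

§5. Application to continuous solvability. (The main result is Theorem 6. A solution operator exists if and only if (0.1) holds with $\partial_{d+1}$ in place of $\partial_a$, and $\partial_{d+1}$ also gives the best constant.)

§6. Application to inverse maps. (For $d=0$, minima and mountain passes of the functions $y^*\circ F$, up to small smooth perturbations, are the only obstacles to a Lipschitz inverse. As a result, the convex hull in Clarke's theorem can be replaced by segments joining two approximate subgradients.)

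§7. Minimality of the index. (For $d=0,1,3,7$ the Hopf maps show that $d+1$ cannot be lowered. For every other $d$ we use Adams' theorem to show that the index $d$ is enough for semialgebraic Lipschitz maps. We do not know whether the last statement holds for all Lipschitz maps.)

Several ingredients have precedents. The descent property of §2 is a $k$-parameter variant of the weak slope of [7, 13, 16], and Katriel [16] used mountain passes to prove injectivity. Vichery [24] defined a subdifferential by the local homology of sublevel sets and developed its calculus; see also Jubin [14]. Truncating such a construction at a given degree is the idea of the truncated microsupport [15]. Our Lemma 1 is a homotopy version of the microlocal Morse lemma used in that theory. The inductions over skeleta follow Michael [18]. The special role of the Hopf maps among isolated singularities of smooth maps is classical [5, 19].

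Throughout, $X=R^n$ and $Y=R^m$ are Euclidean and are identified with their duals. We write $B(x,r)$ for an open ball, $\rho(K,y)$ for the distance from $y$ to $K$, and $K^0$ for the polar cone. The set of convex combinations of at most $j$ points of $A$ is $\operatorname{conv}_jA$.

A *polyhedron* is the space of a countable, locally finite simplicial complex. An open subset of a polyhedron is again a polyhedron. Given an open cover, a polyhedron can be triangulated so that every simplex lies in a member of the cover. All maps defined on polyhedra are assumed continuous.

## 1. The definition

Let $D^j$ be the closed unit ball of $R^j$ and $S^{j-1}$ its boundary, so that $D^0$ is a point and $S^{-1}=\varnothing$. For $A\subset A'\subset X$ we write

$$A\prec_kA'$$

if, for $0\le j\le k$, every map $S^{j-1}\to A$ extends to a map $D^j\to A'$. The case $j=0$ says that $A'\ne\varnothing$.

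**Definition 1.** Let $g$ be continuous near $x$. The point $x$ is *$k$-ordinary* for $g$ if for every small $R>0$ there is $r\in(0,R)$ such that

$$B(x,r)\cap\{g<g(x)\}\prec_kB(x,R)\cap\{g<g(x)\}.$$

Otherwise $x$ is a *critical point of index at most $k$*, or a *$k$-critical point*.

The $0$-critical points are the local minima. The other $1$-critical points are mountain passes: arbitrarily near $x$ there are two lower points that cannot be joined, within some fixed ball, below the level $g(x)$. If $g$ is $C^1$ and $\nabla g(x)\ne0$, then $x$ is $k$-ordinary for all $k$.

**Definition 2.** For a continuous $f$ put

$$\partial_k^-f(x)=\{\nabla\varphi(x)\mid\varphi\in C^1,\ x\text{ is }k\text{-critical for }f-\varphi\},\qquad\partial_kf(z)=\limsup_{x\to z}\partial_k^-f(x),$$

where $x=z$ is allowed in the upper limit. We call $\partial_kf(z)$ the *approximate subdifferential of index $k$*.

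The set $\partial_0^-f(x)$ is the Dini subdifferential [22, 8.4 and 8.5], so $\partial_0=\partial_a$. The sets $\partial_kf(z)$ increase with $k$, the graph of $\partial_kf$ is closed, and

$$\partial_k(\lambda f+\varphi)(z)=\lambda\partial_kf(z)+\nabla\varphi(z)\qquad(\lambda>0,\ \varphi\in C^1).\tag{1.1}$$

The following computation will supply our examples. As usual, "$(-1)$-connected" means nonempty.

**Proposition 1.** *Let $f$ be positively homogeneous of degree one, and $C^\infty$ with nonzero gradient off the origin. Then $0\notin\partial_kf(0)$ if and only if the cone $\{f<0\}$ is $(k-1)$-connected.*

**Proof.** If the cone is not $(k-1)$-connected, the origin is $k$-critical by homogeneity.

Suppose that it is, and let $\mu=\min\|\nabla f\|>0$. Zero is a regular value of $f$ on the unit sphere. Hence there is $\varepsilon\in(0,\mu/8)$ such that $Q=\{x\mid f(x)<-\varepsilon\|x\|\}$ is also $(k-1)$-connected. We show that $x$ is $k$-ordinary for $g=f-\varphi$ whenever $\|\nabla\varphi(x)\|<\varepsilon$. This is clear for $x\ne0$.

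Let $x=0$ and $\varphi(0)=0$, and take $r$ so small that $\|\nabla\varphi\|<\varepsilon$ on $B(0,2r)$. Move $B(0,r)\cap\{g<0\}$ for time $r$ along $-\nabla f/\|\nabla f\|$. The function $g$ decreases at rate at least $\mu/2$, so the trajectories stay away from the origin. Their endpoints $u$ satisfy $\|u\|<2r$ and $g(u)<-\mu\|u\|/4$. They therefore lie in $Q\cap B(0,2r)$, which is a $(k-1)$-connected subset of $\{g<0\}$. Q.E.D.

## 2. Geometric characterizations

**Definition 3.** A function $f$ has the *$k$-descent property at $z$ with constant $C$* if there is $\delta>0$ for which the following holds. Given a polyhedron $P$ with $\dim P\le k$ and maps $\gamma:P\to B(z,\delta)$, $t:P\to[0,\delta]$, there is a map $\gamma':P\to X$ such that, pointwise on $P$,

$$\|\gamma'-\gamma\|\le Ct,\qquad f(\gamma')\le f(\gamma)-t.$$

The property then holds at all nearby points with the same $C$. Applying it with $2t$ in place of $t$, we also see that

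$$\begin{gathered}\text{if }g-f\text{ is }(2C)^{-1}\text{-Lipschitz near }z,\\ \text{then }g\text{ has the }k\text{-descent property at }z\text{ with constant }2C.\end{gathered}\tag{2.1}$$

**Theorem 1.** *Let $f$ be Lipschitz near $z$. The following are equivalent:*

(a) $0\notin\partial_kf(z)$;

(b) *there are $C\ge1$ and $\delta>0$ such that*
$$B(x,r)\cap\{f<a\}\prec_kB(x,Cr)\cap\{f<a\}$$
*whenever $\|x-z\|<\delta$, $0<r<\delta$ and $a\ge f(x)-r$;*

(c) *$f$ has the $k$-descent property at $z$.*

We need two lemmas. The first turns pointwise information into an estimate.

**Lemma 1.** *Let $r,h,\sigma>0$ and $R=2r+2h/\sigma$. Let $f$ be continuous on $B(x,R)$, and suppose that no set $\partial_k^-f(u)$, $u\in B(x,R)$, contains a vector of norm at most $\sigma$. If $f<a+h$ on $B(x,r)$, then*

$$B(x,r)\cap\{f<a\}\prec_kB(x,R)\cap\{f<a\}.$$

**Proof.** Choose a $C^1$ function $\psi$ supported in the closure of $B(x,R-r)$, with $0\le\psi\le h$, $\psi=h$ on $B(x,r)$ and $\|\nabla\psi\|\le\sigma$.

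Fix a map $S^{j-1}\to B(x,r)\cap\{f<a\}$, $j\le k$. Let $T$ be the set of $t\in[0,1]$ for which it extends to a map

$$\gamma:D^j\to B(x,R)\cap\{f-t\psi<a\}.$$

We have $1\in T$ because $B(x,r)$ is convex, and $T$ is open in $[0,1]$ because $D^j$ is compact. So it is enough to prove that $c=\inf T$ belongs to $T$, for then $c=0$.

Put $g=f-c\psi$ and $A=\{u\in\operatorname{supp}\psi\mid g(u)=a\}$. The set $A$ is compact and consists of $k$-ordinary points of $g$. A Lebesgue number argument gives $0<\eta_0\le\dots\le\eta_k\le r$ such that

$$B(u,5\eta_{i-1})\cap\{g<a\}\prec_kB(u,\eta_i)\cap\{g<a\}\qquad(u\in A,\ 1\le i\le k).\tag{2.2}$$

Take $t\in T$ and a corresponding $\gamma$. If $g(\gamma(p))\ge a$, then $\gamma(p)\in\operatorname{supp}\psi$ and $g(\gamma(p))<a+(t-c)h$. For $t$ close enough to $c$, all such points $\gamma(p)$ are within $\eta_0$ of $A$. (If $A$ is empty, there are none.)

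Triangulate $D^j$ so that the images of simplices have diameter less than $\eta_0$. The closed simplices on which $g\circ\gamma<a$ form a subcomplex containing $S^{j-1}$, and there we leave $\gamma$ unchanged. For every other simplex $\tau$, choose $u_\tau\in A$ with $\gamma(\tau)\subset B(u_\tau,2\eta_0)$.

By induction on $i=\dim\tau$, we redefine $\gamma$ on these simplices so that $\tau$ goes into $B(u_\tau,\eta_i)\cap\{g<a\}$. For a vertex this is possible because $u_\tau$ is not a local minimum of $g$. For $i\ge1$, the boundary of $\tau$ has already been mapped into $B(u_\tau,\eta_{i-1}+4\eta_0)\cap\{g<a\}$, so (2.2) applies. The new map takes values in $B(x,R)\cap\{g<a\}$. Thus $c\in T$. Q.E.D.

**Lemma 2.** *Let $f$ be Lipschitz near $z$ and have the $k$-descent property at $z$. Then there is $C'$ such that, for $x$ near $z$, small $r$ and any $a$, every map of a nonempty compact polyhedron $\Pi$ with $\dim\Pi<k$ into $B(x,r)\cap\{f<a\}$ is null-homotopic in $B(x,C'r)\cap\{f<a\}$.*

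**Proof.** Extend the map to a map $\gamma$ of the cone over $\Pi$ into $B(x,r)$. Let $a'<a$ be the maximum of $f\circ\gamma$ on $\Pi$. Apply Definition 3 with $t=\max\{f\circ\gamma-a',0\}$. This function vanishes on $\Pi$ and is at most $2Lr$, where $L$ is a Lipschitz constant of $f$. Q.E.D.

**Proof of Theorem 1.** If (a) holds, the hypothesis of Lemma 1 on $\partial_k^-f$ holds near $z$ for some $\sigma>0$. Taking $h=(L+2)r$, we get (b).

Assume (b), and let $\gamma$ and $t$ be given, with $\gamma$ uniformly close to $z$ and $t$ uniformly small. Put $r_0=C(k+2)$ and $r_i=2Cr_{i-1}$. For $p$ in the polyhedron $P_0=\{t>0\}$ and $0\le i\le k$, define

$$\begin{aligned}A_i(p)&=B(\gamma(p),r_it(p))\cap\{f<f(\gamma(p))-(k+2-i)t(p)\},\\A_i'(p)&=B(\gamma(p),2r_it(p))\cap\{f<f(\gamma(p))-(k+1-i)t(p)\}.\end{aligned}$$

These sets increase with $i$. By (b), $A_0(p)\ne\varnothing$ and $A_{i-1}'(p)\prec_kA_i(p)$.

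By continuity, $P_0$ can be triangulated so that $A_i(p)\subset A_i'(q)$ for all $i$ whenever $p$ and $q$ lie in one simplex. Pick a point $p_\tau$ in each simplex $\tau$. Define $\gamma'$ skeleton by skeleton so that an $i$-simplex $\tau$ goes into $A_i(p_\tau)$. This is possible because its boundary has been sent into $A_{i-1}'(p_\tau)$.

In the end $\gamma'(p)\in A_k'(p)$ on $P_0$. Setting $\gamma'=\gamma$ off $P_0$, we obtain a continuous map that proves (c) with constant $2r_k$.

Assume (c). Let $x$ be near $z$, and let $\varphi\in C^1$ satisfy $\|\nabla\varphi(x)\|<1/(2C)$. By (2.1), $f-\varphi$ has the $k$-descent property at $x$. So $x$ is not a local minimum of $f-\varphi$, and by Lemma 2 it is $k$-ordinary. This gives (a). Q.E.D.

We now pass to systems of equations and inequalities. Let $F:X\to Y$ be Lipschitz near $z$, and let $K\ne Y$ be a closed convex cone in $Y$.

**Definition 4.** The map $F$ is *$k$-regular at $z$ relative to $K$ with constant $\kappa$* if there is $\delta>0$ for which the following holds. Given a polyhedron $P$ with $\dim P\le k$ and maps $x:P\to B(z,\delta)$, $y:P\to B(F(z),\delta)$, there is a map $x':P\to X$ such that

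$$F(x')\in y+K,\qquad\|x'-x\|\le\kappa\,\rho(K,F(x)-y).$$

If no cone is mentioned, $K=\{0\}$. Put

$$\sigma_k(F,z)=\inf\{\|x^*\|\mid x^*\in\partial_k(y^*\circ F)(z),\ y^*\in K^0,\ \|y^*\|=1\}.$$

By Theorem 1 and (2.1), the pairs $(y^*,x^*)$ with $x^*\in\partial_k(y^*\circ F)(z)$ form a closed set. Hence $\sigma_k(F,z)>0$ if and only if $0\notin\partial_k(y^*\circ F)(z)$ for all nonzero $y^*\in K^0$.

**Theorem 2.** *A map $F$, Lipschitz near $z$, is $k$-regular at $z$ relative to $K$ if and only if $\sigma_k(F,z)>0$. In that case the infimum of the admissible constants is $1/\sigma_k(F,z)$.*

**Proof.** Let $F$ be $k$-regular with constant $\kappa$. Take a unit vector $y^*\in K^0$ and $\|x^*\|<1/\kappa$. Apply Definition 4 with $x=\gamma$ and $y=F(\gamma)-ty^*$. The points move by at most $\kappa t$, and $y^*\circ F-x^*$ drops by at least $(1-\kappa\|x^*\|)t$. By Theorem 1, $x^*\notin\partial_k(y^*\circ F)(z)$. Thus $\sigma_k(F,z)\ge1/\kappa$.

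Conversely, let $0<\sigma<\sigma_k(F,z)$. Consider the compact set

$$\Xi=\{\xi=(y^*,x^*)\mid y^*\in K^0,\ \|y^*\|=1,\ \|x^*\|\le\sigma\}.$$

Each function $f_\xi=y^*\circ F+x^*$, $\xi\in\Xi$, has the $k$-descent property at $z$.

We first show that $\xi$ may be allowed to depend on the parameter. Cover $\Xi$ by neighborhoods $O_l$ of finitely many points $\xi_l$, chosen so that $f_\xi-f_{\xi_l}$ is $(2C_l)^{-1}$-Lipschitz for $\xi\in O_l$. Here $C_l$ is a descent constant of $f_{\xi_l}$. Let $\{\lambda_l\}$ be a subordinate partition of unity.

Given $\gamma$, $t$ and a map $\xi:P\to\Xi$, apply the descent properties of the $f_{\xi_l}$ one after another, with the functions $2\lambda_l(\xi(p))t(p)$. The $l$th step lowers $f_{\xi(p)}$ by at least $\lambda_l(\xi(p))t(p)$. So with $C=2\max C_l$ we get $\gamma'$ such that

$$\|\gamma'-\gamma\|\le Ct,\qquad f_{\xi(p)}(\gamma'(p))\le f_{\xi(p)}(\gamma(p))-t(p),\tag{2.3}$$

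provided $\|\gamma-z\|$ and $t$ are below a fixed positive bound.

Fix $\varepsilon>0$. Let $L$ be a Lipschitz constant of $F$, and choose $\theta>0$ with

$$LC\theta\le1/2,\qquad\theta C^2(L^2+\sigma/\varepsilon)\le1.$$

Let $x_0=x$ and $y$ be as in Definition 4. Where $e_0=\rho(K,F(x_0)-y)$ vanishes we put $x'=x_0$. On the polyhedron $\{e_0>0\}$ we construct maps $x_1,x_2,\dots$, writing

$$e_i=\rho(K,F(x_i)-y),\quad q_i=(\|x_i-x_0\|^2+\varepsilon^2e_0^2)^{1/2},\quad c=(1+\sigma\varepsilon)e_0,\quad\mu_i=\frac{e_i}{c-\sigma q_i}.$$

We shall maintain the relations

$$e_i>0,\qquad\sigma q_i<c,\qquad\mu_i\le(1+\theta/4)^{-i},\tag{2.4}$$

which hold for $i=0$. They imply $e_i\le\mu_ie_0\le q_i/\varepsilon$ and $\|x_i-x_0\|\le(\sigma^{-1}+\varepsilon)e_0$. Hence, if $\delta$ is small, (2.3) is applicable at every step.

Let $w_i$ be the point of $K$ nearest to $F(x_i)-y$. Then $y_i^*=(F(x_i)-y-w_i)/e_i$ is a unit vector in $K^0$. Obtain $x_{i+1}$ from (2.3) with

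$$\gamma=x_i,\qquad t=\theta e_i,\qquad\xi=\bigl(y_i^*,\ \mu_i\sigma(x_i-x_0)/q_i\bigr).$$

Since $\|F(x_{i+1})-F(x_i)\|\le e_i/2$, we have $e_i/2\le e_{i+1}\le2e_i$. Also $e_{i+1}\le\|e_iy_i^*+F(x_{i+1})-F(x_i)\|$. Apply the inequality

$$\|a+b\|\le\|a\|+\frac{\langle a,b\rangle}{\|a\|}+\frac{\|b\|^2}{2\|a\|}$$

to this norm and to $q_{i+1}$. It gives

$$e_{i+1}+\mu_i\sigma q_{i+1}\le e_i+\mu_i\sigma q_i-\theta e_i+\tfrac12C^2\theta^2(L^2+\sigma/\varepsilon)e_i\le\mu_ic-\theta e_i/2.$$

Therefore $(1+\theta/4)e_{i+1}\le\mu_i(c-\sigma q_{i+1})$, which yields (2.4) for $i+1$.

The $e_i$ decay geometrically, so the $x_i$ converge uniformly to a map $x'$. It satisfies $F(x')\in y+K$ and $\|x'-x_0\|\le(\sigma^{-1}+\varepsilon)e_0$. The last estimate also shows that $x'$ is continuous on all of $P$. Q.E.D.

## 3. Comparison with other generalized derivatives

The first result extends the Lipschitz case of [12, Theorem 3] to every index.

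**Theorem 3.** *Let $f$ be Lipschitz near $z$, and let continuous functions $f_i$ converge to $f$ uniformly near $z$. Then*

$$\partial_kf(z)\subset\limsup_{i\to\infty,\ x\to z}\partial_kf_i(x).$$

*In particular, $\partial_kf(z)$ lies in every Warga derivate container of $f$ at $z$, that is, in $\limsup\{\nabla f_i(x)\}$ for every such sequence of $C^1$ functions.*

**Proof.** By (1.1), it suffices to assume that $0$ is not in the right-hand side and to verify (b) of Theorem 1. For some $\sigma>0$, the hypothesis of Lemma 1 on $\partial_k^-f_i$ holds in a fixed neighborhood of $z$ for all large $i$.

Let $a\ge f(x)-r$. A given map $S^{j-1}\to B(x,r)\cap\{f<a\}$ takes values in $\{f<a-2\varepsilon\}$ for some $\varepsilon\in(0,r/2)$. Choose a large $i$ with $|f_i-f|<\varepsilon$. Apply Lemma 1 to $f_i$, the level $a-\varepsilon$ and $h=(L+2)r$. The resulting extension lies in $B(x,Cr)\cap\{f<a\}$, where $C=2+2(L+2)/\sigma$. Q.E.D.

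**Theorem 4.** *If $f$ is Lipschitz near $z$, then*

$$\partial_af(z)\subset\partial_kf(z)\subset\operatorname{conv}_{k+1}\partial_af(z)\subset\partial_cf(z).$$

**Proof.** The first inclusion was noted in §1, and the last follows from [12, Theorem 2]. For the middle one we may assume $f$ to be $L$-Lipschitz on $X$. The functions

$$f_i(x)=\min_u\{f(u)+i\|x-u\|^2\}$$

are $L$-Lipschitz and converge uniformly to $f$. Let $M_i(x)$ consist of the vectors $2i(x-u)$, where $u$ is a minimizer. Such a vector belongs to $\partial_af(u)$, and $\|x-u\|\le L/i$. The map $M_i$ is bounded, its graph is closed, and

$$f_i(w)\le f_i(x)+\langle a,w-x\rangle+i\|w-x\|^2\qquad(a\in M_i(x)).\tag{3.1}$$

By Theorem 3 it is enough to show that $\partial_kf_i(x)\subset\operatorname{conv}_{k+1}M_i(x)$. Let $x^*$ lie outside the latter set. There are $\mu>0$ and a neighborhood $W$ of $x$ such that $x^*$ is at distance at least $\mu$ from $\operatorname{conv}_{k+1}M_i(W)$.

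Given $\gamma:P\to W$ and $t$, with $\dim P\le k$, triangulate $\{t>0\}$ so that $\|\gamma(p)-\gamma(q)\|\le t(p)^2$ within each simplex. At each vertex $v$ choose $a_v\in M_i(\gamma(v))$. Extend $v\mapsto a_v-x^*$ affinely over the simplices to a map $b$. Then $\|b\|\ge\mu$.

Put $\gamma'=\gamma-2tb/\|b\|^2$, and $\gamma'=\gamma$ where $t=0$. Write (3.1) at the vertices of a simplex and average with the barycentric weights. The result is

$$(f_i-x^*)(\gamma')\le(f_i-x^*)(\gamma)-2t+O(t^2),$$

with a constant independent of $P$, $\gamma$ and $t$. So $f_i-x^*$ has the $k$-descent property at $x$. Q.E.D.

In particular, $\partial_k$ reduces to the derivative for strictly differentiable functions and to the usual subdifferential for finite convex functions.

## 4. Subdifferentials of sums and compositions

The Lipschitz forms of the two basic rules of [12] hold at every index, with no convex hull on the right.

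**Theorem 5.** *Let $f_1$, $f_2$ and $F:X\to Y$ be Lipschitz near $z$, and let $g$ be Lipschitz near $F(z)$. Then*

$$\partial_k(f_1+f_2)(z)\subset\partial_kf_1(z)+\partial_kf_2(z),\tag{4.1}$$

$$\partial_k(g\circ F)(z)\subset\bigcup_{y^*\in\partial_kg(F(z))}\partial_k(y^*\circ F)(z).\tag{4.2}$$

**Proof.** We use the obvious fact that a sum of two functions of separate variables has the $k$-descent property as soon as one summand has it.

For (4.1), we may assume that $0$ is not in the right-hand side. Consider

$$G(x_1,x_2)=(f_1(x_1)+f_2(x_2),\ x_1-x_2),\qquad K=(-\infty,0]\times\{0\}.$$

The scalarization of $G$ by a nonzero $(\lambda,u^*)\in K^0$ is

$$(\lambda f_1+u^*)(x_1)+(\lambda f_2-u^*)(x_2).$$

If $\lambda=0$, the summands are nonzero linear functions. If $\lambda>0$, the inclusions $-u^*/\lambda\in\partial_kf_1(z)$ and $u^*/\lambda\in\partial_kf_2(z)$ cannot both hold. In either case some summand has the descent property.

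By Theorem 2, $G$ is $k$-regular at $(z,z)$ relative to $K$. Apply this to the starting map $(\gamma,\gamma)$ and the right-hand side $((f_1+f_2)(\gamma)-t,0)$. The outcome is the $k$-descent property of $f_1+f_2$.

For (4.2), let $x^*$ lie outside the union, and use

$$G(x,v)=(g(v)-\langle x^*,x\rangle,\ F(x)-v)$$

with a cone of the same form. The scalarizations are $(\lambda g-y^*)(v)+(y^*\circ F-\lambda x^*)(x)$. Again one summand has the descent property. Regularity of $G$, applied to the starting map $(\gamma,F\circ\gamma)$, gives the $k$-descent property of $g\circ F-x^*$. Q.E.D.

## 5. Application to continuous solvability

From now on $K=\{0\}$ and $d=n-m\ge0$. A solution operator is a family with $n+m$ parameters, so Theorem 2 describes it by the index $n+m$. The next theorem shows that only the difference of the dimensions matters.

**Theorem 6.** *Let $F:R^n\to R^m$ be Lipschitz near $z$, with $d=n-m\ge0$. Then $F$ has a solution operator at $z$ if and only if*

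$$0\notin\partial_{d+1}(y^*\circ F)(z)\quad\text{for all }y^*\ne0.\tag{5.1}$$

*In that case the infimum of the constants in* (0.2) *is $1/\sigma_{d+1}(F,z)$.*

The proof rests on a lemma that will also be used in §7.

**Lemma 3.** *Let $F$ be Lipschitz near $z$ and $l$-regular at $z$, with $l\ge1$. Suppose that there are a neighborhood $W$ of $z$ and a dense set $\Gamma\subset Y$ with the following property.*

$(*)$ *Let $y\in\Gamma$, let $B\subset W$ be an open ball, and let $N$ be an open set containing $B\cap F^{-1}(y)$. Then every map of a sphere into $B\cap F^{-1}(y)$ is homotopic in $N$ to a composition $S^k\to\Pi\to N$, where $\Pi$ is a compact polyhedron of dimension less than $l$.*

*Then $F$ is $k$-regular at $z$ for every $k$.*

**Proof.** Assume that $F$ is $k$-regular with constant $\kappa$, where $k\ge l$. Let $\|y^*\|=1$ and $f=y^*\circ F$. By Theorems 1 and 2, it suffices to verify (b) of Theorem 1 for $f$ and the index $k+1$. The only new case is that of a map

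$$\gamma_0:S^k\to B(x,r)\cap\{f<a\}.$$

Choose $y\in\Gamma$ close to a value of $F\circ\gamma_0$, so that $\langle y^*,y\rangle<a$ and $\|y-F\circ\gamma_0\|\le(2L+1)r$. For a large integer $\nu$ put

$$y_i=F\circ\gamma_0+(i/\nu)(y-F\circ\gamma_0),\qquad0\le i\le\nu.$$

By compactness, $\langle y^*,y_i\rangle\le a-\varepsilon$ for some $\varepsilon>0$ independent of $i$ and $\nu$. If $x$ is near $z$ and $r$ is small, $k$-regularity gives successively maps $\gamma_i:S^k\to X$ with

$$F\circ\gamma_i=y_i,\qquad\|\gamma_i-\gamma_{i-1}\|\le\kappa(2L+1)r/\nu.$$

They all take values in $B=B(x,C_1r)$, where $C_1=1+\kappa(2L+1)$. For large $\nu$, the linear homotopies between consecutive maps stay in $N=B\cap\{f<a\}$.

Thus $\gamma_0$ is homotopic in $N$ to the map $\gamma_\nu$, which takes values in $B\cap F^{-1}(y)\subset N$. By $(*)$ and Lemma 2, it is null-homotopic in $B(x,C'C_1r)\cap\{f<a\}$. Q.E.D.

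**Proof of Theorem 6.** A solution operator with constant $\kappa$ makes $F$ $k$-regular with constant $\kappa$ for all $k$. So it implies $\sigma_{d+1}(F,z)\ge1/\kappa$.

Suppose that (5.1) holds, so that $F$ is $(d+1)$-regular. Let $W$ be a small ball about $z$. By the coarea formula, or the area formula if $d=0$ [9, 3.2.3 and 3.2.11], the set $W\cap F^{-1}(y)$ has finite $d$-dimensional Hausdorff measure for almost every $y$. Let $\Gamma$ be the set of these $y$.

A compact subset $E$ of such a fiber has zero $(d+1)$-dimensional measure, and hence covering dimension at most $d$ [11, Chapter VII]. So $E$ has arbitrarily fine finite open covers whose nerves $\Pi$ have dimension at most $d$. Map $E$ into $\Pi$ by a partition of unity. Map $\Pi$ piecewise affinely into $X$ by sending each vertex to a point of the corresponding member of the cover.

For a fine cover, the image of $\Pi$ lies in any prescribed neighborhood of $E$, and the composition is linearly homotopic there to the inclusion of $E$. This proves $(*)$ with $l=d+1$. By Lemma 3, $F$ is $k$-regular for all $k$.

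To find the constant, let $\|y^*\|=1$ and $\|x^*\|<\sigma_{d+1}(F,z)$. Put $G(x)=F(x)-\langle x^*,x\rangle y^*$. For every unit vector $v^*$,

$$\partial_{d+1}(v^*\circ G)(z)=\partial_{d+1}(v^*\circ F)(z)-\langle v^*,y^*\rangle x^*,$$

and this set does not contain zero. By the part already proved, $G$ is $k$-regular for all $k$. In particular $0\notin\partial_k(y^*\circ G)(z)$, that is, $x^*\notin\partial_k(y^*\circ F)(z)$. Hence

$$\sigma_k(F,z)=\sigma_{d+1}(F,z)\qquad(k\ge d+1).$$

Finally, apply Theorem 2 with $k=n+m$. Take $P=B(z,\delta)\times B(F(z),\delta)$, and let $x$ and $y$ be the two projections. This yields a solution operator with any constant greater than $1/\sigma_{d+1}(F,z)$. Q.E.D.

Theorems 3 and 4 now give two tests that do not mention the new subdifferentials.

**Corollary 6.1.** *A map $F:R^n\to R^m$, $n\ge m$, that is Lipschitz near $z$ has a solution operator at $z$ if for each $y^*\ne0$ at least one of the following holds:*

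(i) *zero is not a convex combination of $n-m+2$ elements of $\partial_a(y^*\circ F)(z)$;*

(ii) *some derivate container of the function $y^*\circ F$ at $z$ omits zero.*

In (ii), the smooth approximations may be chosen separately for each $y^*$. They need not come from an approximation of $F$.

## 6. Application to inverse maps

We say that $F:R^n\to R^n$ *has a Lipschitz inverse at $z$* if it maps a neighborhood of $z$ homeomorphically onto a neighborhood of $F(z)$ and the inverse is Lipschitz.

**Theorem 7.** *Let $F:R^n\to R^n$ be Lipschitz near $z$. Then $F$ has a Lipschitz inverse at $z$ if and only if*

$$0\notin\partial_1(y^*\circ F)(z)\quad\text{for all }y^*\ne0.$$

*In that case the infimum of the Lipschitz constants of the inverse on neighborhoods of $F(z)$ is $1/\sigma_1(F,z)$.*

**Proof.** If the inverse exists and is $\kappa$-Lipschitz, then $s(x,y)=F^{-1}(y)$ is a solution operator with constant $\kappa$.

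Conversely, let $s$ be a solution operator with constant $\kappa$. Fix a small ball $B$ about $z$. For almost every $y$ near $F(z)$, the fiber $F^{-1}(y)$ is finite in a fixed neighborhood of $z$. For these $y$ the continuous map $s(\cdot,y)$ is constant on $B$. By continuity the same is true for all $y$ near $F(z)$, so we may write $s(x,y)=G(y)$.

Now (0.2) gives $F(G(y))=y$ and $G(F(x))=x$. With $x=G(y')$ it also gives $\|G(y)-G(y')\|\le\kappa\|y-y'\|$. It remains to apply Theorem 6 with $d=0$. Q.E.D.

By Theorem 4 we obtain the following.

**Corollary 7.1.** *Let $F:R^n\to R^n$ be Lipschitz near $z$. Suppose that, for each $y^*\ne0$, no closed segment with both ends in $\partial_a(y^*\circ F)(z)$ contains zero. Then $F$ has a Lipschitz inverse at $z$.*

Clarke's hypothesis [6] amounts to excluding zero from the whole convex hull of each of these sets. The following example shows that it is strictly stronger.

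Let $E_{ij}$ be the $3\times3$ matrix units. Let $\mathcal T$ be the union of the three segments joining $I$ to $I-3E_{12}$, $I-3E_{23}$ and $I-3E_{31}$. Choose a smooth periodic curve $A(\cdot)$ with image $\mathcal T$, and put, near the origin,

$$F(x)=A\bigl(\log\log(1/\|x\|)\bigr)x,\qquad F(0)=0.$$

Then $F'(x)=A(\log\log(1/\|x\|))+o(1)$ as $x\to0$, and

$$\partial_a(y^*\circ F)(0)=\{A^*y^*\mid A\in\mathcal T\}.$$

A convex combination of two matrices from $\mathcal T$ has determinant one, so the corollary applies. But Clarke's generalized Jacobian contains the singular matrix $I-E_{12}-E_{23}-E_{31}$.

Theorem 7 also characterizes Robinson's strong regularity [21] for variational inequalities over arbitrary closed convex sets, and more generally for inclusions with a maximal monotone term. Here *strong regularity* at $(z,w)$ means that near $(w,z)$ the graph of the solution map is the graph of a Lipschitz function defined on a neighborhood of $w$.

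**Corollary 7.2.** *Let $T$ be a maximal monotone operator on $R^n$ with resolvent $J=(I+T)^{-1}$. Let $f:R^n\to R^n$ be Lipschitz near $z$, and let $w\in f(z)+T(z)$. The inclusion $y\in f(x)+T(x)$ is strongly regular at $(z,w)$ if and only if*

$$-y^*\notin\partial_1\bigl(y^*\circ(f-I)\circ J\bigr)\bigl(z+w-f(z)\bigr)\quad\text{for all }y^*\ne0.$$

**Proof.** Put $F(u)=f(Ju)+u-Ju$. The map $u\mapsto(Ju,F(u))$ parametrizes the graph of $f+T$ near $(z,w)$. Both it and its inverse $(x,y)\mapsto x+y-f(x)$ are Lipschitz. So strong regularity is equivalent to $F$ having a Lipschitz inverse at $z+w-f(z)$. Apply Theorem 7 and (1.1). Q.E.D.

## 7. Minimality of the index

By Theorem 1, $\partial_k$ is the smallest subdifferential on Lipschitz functions that commutes with the addition of linear functions and guarantees $k$-descent whenever it omits zero. A harder question is whether Theorem 6 uses the smallest possible index. The answer depends on $d$.

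**Theorem 8.** *For an integer $d\ge0$ the following are equivalent:*

(a) *for every $m\ge1$, every semialgebraic map $F:R^{m+d}\to R^m$ that is Lipschitz near $z$ and satisfies*
$$0\notin\partial_d(y^*\circ F)(z)\quad\text{for all }y^*\ne0$$
*has a solution operator at $z$;*

(b) $d\notin\{0,1,3,7\}$.

**Proof.** Let $d\in\{0,1,3,7\}$. Let $\mathbb A$ be the algebra of dimension $d+1$ among the real numbers, complex numbers, quaternions and octonions. Define $F:\mathbb A^2\to\mathbb A\times R$ by

$$F(a,b)=\frac{(2a\bar b,\ |a|^2-|b|^2)}{(|a|^2+|b|^2)^{1/2}},\qquad F(0)=0.$$

This map is semialgebraic and Lipschitz, and $n-m=d$.

Pairing the numerator with a unit vector $y^*=(c,\tau)$ gives a quadratic form with matrix

$$\begin{pmatrix}\tau I&M\\M^*&-\tau I\end{pmatrix},\qquad M^*M=MM^*=|c|^2I.$$

This matrix has square $I$ and trace zero. In suitable orthonormal coordinates $x=(u,v)\in R^{d+1}\times R^{d+1}$ we therefore have

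$$y^*\circ F=(\|u\|^2-\|v\|^2)/\|x\|.$$

The gradient of this function does not vanish off the origin, and its negative cone is homotopy equivalent to $S^d$. By Proposition 1, zero belongs to $\partial_{d+1}(y^*\circ F)(0)$ but not to $\partial_d(y^*\circ F)(0)$. By Theorem 6, (a) fails.

For the converse, let $d\ge2$. Let $F$ be semialgebraic, Lipschitz and $d$-regular at $z$, and suppose that it has no solution operator at $z$. We shall show that $S^d$ is an H-space. By Adams' theorem [1], a sphere $S^d$ is an H-space only if $d\in\{0,1,3,7\}$, so this will finish the proof. We regard $F$ as defined on an open ball about $z$.

*Step 1. Generic fibers.* By Hardt's triviality theorem [4, 9.3.2], there is a dense open set $\Gamma\subset Y$ with the following property. Each $y\in\Gamma$ is the center of a ball $V$ such that $F^{-1}(V)$ is homeomorphic to $F^{-1}(y)\times V$.

Let $y\in\Gamma$, and let $Z$ be a relatively open subset of $F^{-1}(y)$. Then $Z$ is a polyhedron by semialgebraic triangulation [4, 9.2.1], and $Z\times R^m$ is homeomorphic to an open subset of $R^n$. Hence $\dim Z\le d$. By invariance of domain, a $(d-1)$-simplex of $Z$ is a face of at most two $d$-simplices. Poincaré duality gives, with integer or mod 2 coefficients,

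$$H_d(Z)\cong H_c^m(Z\times R^m)\cong H_c^0(Z).\tag{7.1}$$

Suppose that $Z$ has no compact component. We claim that every finite subcomplex of $Z$ collapses onto one of dimension less than $d$. Indeed, collapse $d$-simplices through free faces as long as possible. If any $d$-simplices remained, their sum would be a nonzero $d$-cycle mod 2, contrary to (7.1).

*Step 2. Points that are not isolated in their fibers.* Let $W$ be a small open ball about $z$. By $d$-regularity,

$$\text{every map }S^{j-1}\to W\cap F^{-1}(y),\ 1\le j\le d,\text{ extends to a map }D^j\to F^{-1}(y).\tag{7.2}$$

To see this, extend the map into $W$ and correct the extension using the constant right-hand side $y$.

Let $\Sigma$ be the semialgebraic set of points of $W$ that are isolated in their fibers. By (7.2) with $j=1$, a point $x\in W$ belongs to $\Sigma$ exactly when its fiber meets $W$ only at $x$.

Let $x\in W\setminus\Sigma$, and take a second point $x'\in W$ in its fiber. By $0$-regularity, every fiber that passes close to $x$ also passes close to $x'$. So there is a ball $W'\subset W$ about $x$ such that every fiber meeting $W'$ also meets $W\setminus W'$. In particular, $\Sigma$ is closed in $W$.

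For $y\in\Gamma$ and an open ball $B\subset W'$, the set $Z=B\cap F^{-1}(y)$ has no compact component. Such a component would be open and closed in $F^{-1}(y)$, whereas (7.2) joins it within the fiber to a point outside $W'$.

Step 1 now gives $(*)$ with $l=d$. By Lemma 3 and Theorem 6, $F$ has a solution operator at every point of $W\setminus\Sigma$. Consequently $z\in\Sigma$.

*Step 3. A fibration.* Shrink $W$ so that $F(z)$ is not the image of a boundary point of $W$. Choose an open ball $V\subset F(W)$ about $F(z)$ that misses the image of this boundary. Put

$$U=W\cap F^{-1}(V),\qquad E=U\setminus\Sigma,\qquad V_0=V\setminus F(\Sigma).$$

The map $F:U\to V$ is proper and onto. For $y\in V$, the discs in (7.2) cannot cross the boundary of $W$. So the fibers of this map are compact and $(d-1)$-connected. Also $E=U\cap F^{-1}(V_0)$.

We claim that $F:E\to V_0$ is a Serre fibration. Let $A\subset E$ be the preimage of a compact subset of $V_0$. Cover $A$ by finitely many small open sets near whose closures there are solution operators $s_1,\dots,s_N$. Let $\{\lambda_i\}$ be a subordinate partition of unity on $A$. For $x\in A$ and small $w\in Y$, put $x_0=x$ and

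$$x_i=s_i\bigl(x_{i-1},\ F(x_{i-1})+\lambda_i(x)w\bigr),$$

with the convention that $x_i=x_{i-1}$ if $\lambda_i(x)=0$.

By (0.2), $x_N$ lies in $E$, depends continuously on $(x,w)$, equals $x$ when $w=0$, and satisfies $F(x_N)=F(x)+w$. A homotopy of a compact polyhedron in $V_0$, with a given lift of its initial map, can therefore be lifted in finitely many short time steps. This proves the claim.

*Step 4. The dimension of $\Sigma$.* The map $F$ is injective on $\Sigma$, so

$$\dim(\Sigma\cap U)=\dim(F(\Sigma)\cap V)\le m\le n-2.$$

Let $V'\subset V$ be any open ball. Its preimage in $U$ is connected, because $F:U\to V$ is a proper surjection with connected fibers. Removing $\Sigma$, which has codimension at least two, leaves this preimage connected and nonempty. Hence $V'\setminus F(\Sigma)$ is connected and nonempty.

A semialgebraic subset of $R^m$ of dimension $m$ contains a ball, and one of dimension $m-1$ disconnects some small ball. We conclude that

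$$\dim(\Sigma\cap U)\le m-2.\tag{7.3}$$

*Step 5. Conclusion.* Let $B\subset U$ be a ball about $z$. Choose $y\in\Gamma\cap V_0$ so close to $F(z)$ that $Z=U\cap F^{-1}(y)$ lies in $B$. This is possible by properness, since the fiber over $F(z)$ is $\{z\}$.

The polyhedron $Z$ is compact, $(d-1)$-connected and of dimension at most $d$. By (7.1), its $d$th integral homology group is infinite cyclic. The theorems of Hurewicz and Whitehead show that $Z$ is homotopy equivalent to $S^d$.

By (7.3), $(d+1)+\dim(\Sigma\cap U)<n$. General position then shows that every map $S^d\to B\setminus\Sigma$ is null-homotopic. So the inclusion of the fiber $Z$ into the total space $E$ is null-homotopic.

As in [23], the fibration sequence $\Omega V_0\to Z\to E$ now makes $Z$ a homotopy retract of the loop space $\Omega V_0$. Therefore $S^d$ is an H-space. Q.E.D.

Theorems 6 and 8 show that, for $d=0,1,3,7$, the least index that works for all Lipschitz maps is exactly $d+1$. For the other values of $d$, our argument needs the manifold-like structure of generic fibers, which we have only in the semialgebraic case. This leaves the first of the following two questions.

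**Problem 1.** *Let $d\notin\{0,1,3,7\}$. Does assertion* (a) *of Theorem 8 hold for all Lipschitz maps?*

**Problem 2.** *What is the least number that can replace $n-m+2$ in Corollary* 6.1(i)*?* For $n=m\ge2$ it is two, as is shown by the product of $x\mapsto x^2/|x|$ with an identity map.
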